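# Sharp conditions for the convergence of sensitivity estimates of energy contracts on quantization trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider multistage commodity contracts with Lipschitz costs in the $d$-dimensional Black model with nonsingular correlation, discretized by quantization trees of the Gaussian factor. Cen, Bonnans and Christel stated that the sensitivities computed on optimal trees by Danskin's theorem converge at almost every forward curve and volatility. We show that, for trees of the Gaussian factor, this is false. With $d\ge2$ uncorrelated factors and slowly growing sizes, the estimate can diverge at every parameter, although the cost is everywhere differentiable, the optimal policy is unique and the value is analytic.

For asymptotically optimal trees we find the exact range of validity of the statement. It holds for all contracts and all such trees of sizes $N_m$ if and only if $\sum_m N_m^{-1/d}<\infty$. It holds for given costs, whatever the constraints and the sizes, if and only if the derivatives of the costs at positive dates are locally Riemann integrable up to a null set. Finally, for $d\ge2$ uncorrelated factors, no growth of the sizes guarantees convergence at a prescribed volatility, even on optimal trees.

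**Key-words:** sensitivity, stochastic programming, Danskin theorem, optimal quantization, almost everywhere convergence

## 1 Motivation

Let $(\xi_k)_{0\le k\le K-1}$, $K\ge2$, be a Markov process of $d$ commodity prices. At date $k$, the holder of a contract chooses volumes $u_k\in\mathbb R^n$ from the prices observed so far. The value of the contract is

$$
v=\inf\Big\{\mathbb E\sum_{k=0}^{K-1}c_k(\xi_k)\cdot u_k\ :\ u\text{ adapted},\ u\in\mathfrak U\text{ almost surely}\Big\}. \tag{1}
$$

The costs $c_k:\mathbb R^d\to\mathbb R^n$ are Lipschitz. The feasible set $\mathfrak U=\{u: u_k\in\mathfrak U_k,\ \sum_kA_ku_k\in\mathfrak X\}$ is nonempty, the $\mathfrak U_k$ being compact polyhedra and $\mathfrak X$ a polyhedron. We call these data a *contract*.

Hedging requires the derivatives of $v$ with respect to the forward curve $F$ and the volatility $\sigma$. Cen, Bonnans and Christel [5] replace the prices by a quantization tree [1] and apply Danskin's theorem to the resulting linear program. Their Corollary 4.9 states that these estimates converge at almost every $(F,\sigma)$, along any sequence of optimal trees whose sizes $N_m$ tend to infinity.

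Our purpose is to determine how much of this is true, and whether "almost every" can be improved. For trees built on the Gaussian factor of the Black model, we obtain the following answers.

- **The statement fails.** For $d\ge2$ uncorrelated factors, there are optimal trees with $N_m\to\infty$ and a contract whose estimate diverges at every $(F,\sigma)$ (Theorem 4.6).
- **Condition on the sizes.** In every dimension, the statement holds for all contracts and all asymptotically optimal trees of sizes $N_m$ if and only if $\sum_mN_m^{-1/d}<\infty$ (Corollary 4.5).
- **The exceptional volatilities cannot be removed.** Take $d\ge2$ uncorrelated factors and optimal trees growing as fast as one likes, and rotate the trees at random. Almost surely, some contract has a divergent estimate at every $F$ and every rational $\sigma$ (Theorem 4.7).
- **Condition on the costs.** For given costs, the statement holds for all constraints and all asymptotically optimal trees if and only if $Dc_1,\dots,Dc_{K-1}$ are locally Riemann integrable up to a null set (Theorem 4.8).

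Error analyses of quantization methods mostly concern values: see Bardou et al [2] for swing options and Lemaire et al [13] for cubature. Terça and Wozabal [15] and Guigues et al [8] compute sensitivities of multistage linear programs whose discrete law is fixed. For expectations without control, Le [12] recently proved outer convergence of averaged subdifferentials under weak convergence of the laws, and two-sided convergence for almost everywhere continuous integrands. Tian and Royset [16, 17] showed that subdifferentials of sample averages need not converge uniformly. Their bad points move with the sample, since the law of large numbers applies at each fixed parameter. In our examples the divergence takes place at each fixed parameter.

The closest results belong to the theory of Riemann sums. Jessen [9] proved that translated Riemann sums converge almost everywhere along nested grids. Rudin [14] showed that along other sequences they may fail to converge to the integral for every translation, even for a bounded function; see also Karagulyan [10]. These results use equally spaced nodes and the arithmetic of their number. Here the volatility adds a dilation, which leads to a criterion of size alone. Moreover the nodes of an optimal tree are not known explicitly.

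Section 2 reviews the model and the estimates. Section 3 proves the convergence results, and section 4 builds the examples. An elementary construction is left to appendix A.

## 2 A review of the price model and of the quantization discretization

### 2.1 Price model

Let $Z_0=0$ and $Z_k=W_0+\dots+W_{k-1}$, where the $W_k$ are independent with law $\mathcal N(0,\rho)$ and $\rho$ is a nonsingular correlation matrix. The parameter is $\theta=(F,\sigma)\in(0,\infty)^{dK}\times(0,\infty)^d$. The price at date $k$ is $\xi_k(\theta,Z_k)$, with

$$
\xi_k^i(\theta,z)=F_k^i\exp\big(\sigma^iz^i-k(\sigma^i)^2/2\big),\qquad i=1,\dots,d. \tag{2}
$$

Set $Dc_k=0$ where $c_k$ is not differentiable, and $b_k(\theta,z)=Dc_k(\xi_k(\theta,z))\,D_\theta\xi_k(\theta,z)$.

The feasible policies form a weakly compact subset of $L^2$, so optimal policies exist. The function $v$ is locally Lipschitz, and at almost every $\theta$ it is differentiable with

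$$
Dv(\theta)h=\mathbb E\sum_k\big(b_k(\theta,Z_k)h\big)\cdot u_k\qquad\text{for every optimal }u\text{ and every }h. \tag{3}
$$

This is [5, Corollary 4.4]. It holds whenever $v$ is differentiable at $\theta$ and $c_0$ at $F_0$, because the cost of an optimal policy is then differentiable at $\theta$ and touches $v$ from above.

### 2.2 Discretization

A *tree* $\Gamma$ of size $N$ consists of the root $\Gamma_0=\{0\}$ and of nonempty sets $\Gamma_1,\dots,\Gamma_{K-1}\subset\mathbb R^d$ having at most $N$ nodes in total. Let $q_k$ be a nearest neighbour projection on $\Gamma_k$. The error of the tree is

$$
\varepsilon(\Gamma)=\Big(\sum_k\mathbb E|Z_k-q_k(Z_k)|^2\Big)^{1/2}.
$$

The tree is *optimal* if it attains the least error $\varepsilon^*(N)$ among trees of size $N$. By Zador's theorem [7, Theorem 6.2], $\varepsilon^*(N)$ lies between two positive multiples of $N^{-1/d}$.

For a sequence $(\Gamma^m)$ we write $q_k^m$ for the projections and $\varepsilon_m$ for the errors. **We always assume that $\varepsilon_m\to0$.** A sequence of sizes $N_m\to\infty$ is *asymptotically optimal* if $\varepsilon_m/\varepsilon^*(N_m)\to1$. Since $|q_k(z)|\le2|z|+\operatorname{dist}(0,\Gamma_k)$, there is a constant $C$ such that

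$$
|q_k^m(Z_k)|\le2|Z_k|+C\qquad\text{for all }m. \tag{4}
$$

This bound justifies the uses of dominated convergence below.

Let $(X_k)$ be the Markov chain on the tree with transitions $\mathbb P[q_{k+1}(Z_{k+1})=\zeta'\mid q_k(Z_k)=\zeta]$. Replacing $Z$ by $X$ in (1) gives the scenario approximation [5, (30)]. For an optimal policy $\hat u$ of that problem, the estimate [5, (33)–(34)] is

$$
\hat\delta(\theta)h=\mathbb E\sum_k\big(b_k(\theta,X_k)h\big)\cdot\hat u_k. \tag{5}
$$

We call $(\Gamma^m)$ *consistent* for a contract if, at almost every $\theta$, we have $\hat\delta^m(\theta)\to Dv(\theta)$ for every choice of optimal policies.

**Remark 2.1.** In [5] the quantization error is written for the price. However, formula (5) moves only the cost coefficients with $\theta$ and leaves the probabilities fixed. We implement this by quantizing the Gaussian factor, so that one tree serves for all $\theta$. We do not treat trees re-optimized for the price at each $\theta$. The argument given for [5, Corollary 4.9] does not depend on this distinction: it uses only the convergence of the quantized prices and the weak convergence of the policies, and both hold in our examples.

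## 3 Convergence of sensitivity estimates

### 3.1 Reduction to the derivative of the costs

For Borel maps $a_k:\mathbb R^d\to\mathbb R^n$ with $a_k(Z_k)$ integrable, let $V(a)$ be the infimum of $\mathbb E\sum_ka_k(Z_k)\cdot u_k$ over feasible policies. Let $V_m(a)$ be the same quantity for the chain on $\Gamma^m$. The first lemma requires no continuity of $a$.

**Lemma 3.1.** *If $\mathbb E|a_k(q_k^m(Z_k))-a_k(Z_k)|\to0$ for every $k$, then $V_m(a)\to V(a)$.*

*Proof.* Let $\mu_k$ be the law of $Z_k$, and $\mu=\mu_1\otimes\dots\otimes\mu_{K-1}$. For $1\le k\le K-2$, let $r_k>0$ be the density of $(Z_k,Z_{k+1})$ with respect to $\mu_k\otimes\mu_{k+1}$. Let $r_k^m$ be its average, for this measure, on each product of two Voronoi cells. The law of $Z$ is $P=(\prod_kr_k)\mu$, and we set $P_m=(\prod_kr_k^m)\mu$.

Averaging on cells is a contraction of $L^1$ and tends to the identity on bounded Lipschitz functions. Hence $r_k^m\to r_k$ in $L^1$. Both kernels have integral one in each variable, so a telescoping sum gives

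$$
\|P-P_m\|_1\le\sum_k\|r_k-r_k^m\|_1\to0 .
$$

Under $P_m$, the coordinate $z_k$ has law $\mu_k$, and $X_k=q_k^m(z_k)$ is the chain of the tree. Given $X$, the coordinates are independent, and $z_k$ has the law $\mu_k$ conditioned on the cell of $X_k$.

The laws $P$ and $P_m$ are equivalent, so they have the same feasible policies $u_k(z_1,\dots,z_k)$. For such a policy, $\mathbb E_{P_m}[u\mid X]$ lies in $\mathfrak U$ by convexity, and it is adapted to $X$ by conditional independence. Therefore

$$
V_m(a)=\inf_u\mathbb E_{P_m}\sum_ka_k(q_k^m(z_k))\cdot u_k .
$$

For every $L>0$, it follows that $|V_m(a)-V(a)|$ is at most $\max_{\mathfrak U}|u|$ times

$$
\sum_k\Big(\mathbb E|a_k(q_k^m(Z_k))-a_k(Z_k)|+L\|P-P_m\|_1+2\,\mathbb E\big[|a_k(Z_k)|\mathbf 1_{|a_k(Z_k)|>L}\big]\Big).
$$

Let $m\to\infty$, and then $L\to\infty$. □

**Proposition 3.2.** *Let (3) hold at $\theta$. Assume that, for $1\le k\le K-1$,*

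$$
Dc_k\big(\xi_k(\theta,q_k^m(Z_k))\big)\to Dc_k\big(\xi_k(\theta,Z_k)\big)\quad\text{in probability}. \tag{6}
$$

*Then $\hat\delta^m(\theta)\to Dv(\theta)$ for every choice of optimal policies.*

*Proof.* Fix $h$, and set $a_k=c_k(\xi_k(\theta,\cdot))$ and $\beta_k=b_k(\theta,\cdot)h$. By (4) and (6), Lemma 3.1 applies to $a+s\beta$ for every real $s$. A policy that is optimal for $a$ is feasible for $a\pm s\beta$. Thus, for $s>0$,

$$
\frac{V_m(a+s\beta)-V_m(a)}s\le\hat\delta^m(\theta)h\le\frac{V_m(a)-V_m(a-s\beta)}s .
$$

Let $m\to\infty$, and then $s\downarrow0$. By Danskin's theorem [3, Theorem 4.13], the two bounds tend to the minimum and the maximum of $\mathbb E\sum_k\beta_k(Z_k)\cdot u_k$ over the optimal policies of (1). By (3), both equal $Dv(\theta)h$. □

### 3.2 A mean square inequality and its application

The function $Dc_k$ is only bounded and measurable, so (6) is not automatic. We obtain it by averaging over the parameters. That a random shift and dilation decorrelate the nodes of a rule is known from two-point sampling [6] and from randomized lattice rules [11]. The next lemma needs no structure of the nodes. The product $\sigma z$ is taken coordinatewise.

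**Lemma 3.3.** *Let each coordinate of a random vector $Z$ have a density bounded by $1$, and let $\|\hat Z-Z\|_2\le\varepsilon$, where $\varepsilon>0$. For $R\ge1$ and every Borel function $\psi\in L^2(\mathbb R^d)$,*

$$
\int_{[1/R,R]^d}\int_{\mathbb R^d}\big|\mathbb E\psi(x+\sigma\hat Z)-\mathbb E\psi(x+\sigma Z)\big|^2dx\,d\sigma\le C\varepsilon\|\psi\|_2^2, \tag{7}
$$

*where $C$ depends only on $d$ and $R$.*

*Proof.* By Plancherel's theorem in $x$, it suffices to prove, for every $t\neq0$, that

$$
\int_{[1/R,R]^d}\big|\mathbb Ee^{it\cdot\sigma\hat Z}-\mathbb Ee^{it\cdot\sigma Z}\big|^2d\sigma\le C\varepsilon .
$$

We may assume that $T:=|t^1|=\max_i|t^i|$. We fix $\sigma^2,\dots,\sigma^d$ and integrate over $s=\sigma^1\in I=[1/R,R]$. Put $\Delta=\hat Z-Z$. If $p$ is the density of $Z^1$, then for every square integrable $G$,

$$
\int_{\mathbb R}\big|\mathbb E[Ge^{ist^1Z^1}]\big|^2ds=\frac{2\pi}T\int\big|\mathbb E[G\mid Z^1=z]\big|^2p(z)^2dz\le\frac{2\pi}T\,\mathbb E|G|^2. \tag{8}
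$$

*Case $T\le1/\varepsilon$.* The difference of the two expectations is $\mathbb E[G_se^{ist^1Z^1}]$, where

$$
G_s=\exp\Big(i\sum_{j\ge2}t^j\sigma^jZ^j\Big)\big(e^{it\cdot\sigma\Delta}-1\big),\qquad |G_s|+|\partial_sG_s|\le CT|\Delta| .
$$

Its modulus is at most

$$
\big|\mathbb E[G_{1/R}\,e^{ist^1Z^1}]\big|+\int_I\big|\mathbb E[\partial_rG_r\,e^{ist^1Z^1}]\big|\,dr .
$$

By Minkowski's inequality and (8), its squared norm in $L^2(I)$ is at most $CT\varepsilon^2\le C\varepsilon$.

*Case $T>1/\varepsilon$.* We bound the two expectations separately. By (8), the one with $Z$ has squared norm at most $2\pi\varepsilon$.

For the other, choose an integrable $\chi\ge\mathbf 1_I$ whose Fourier transform is supported in $[-1,1]$; a multiple of a dilated Fejér kernel will do. Let $\tilde Z$ be an independent copy of $\hat Z$. Expanding the square gives

$$
\int\chi(s)\big|\mathbb Ee^{it\cdot\sigma\hat Z}\big|^2ds\le\|\chi\|_1\,\mathbb P\big[|\hat Z^1-\tilde Z^1|\le\varepsilon\big]\le3\|\chi\|_1\sum_{l\in\mathbb Z}\mathbb P[J_l]^2,
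$$

where $J_l=\{l\varepsilon\le\hat Z^1<(l+1)\varepsilon\}$. Since $p\le1$, every event $J$ and every real $a$ satisfy $\mathbb E[|Z^1-a|\mathbf 1_J]\ge\mathbb P[J]^2/4$. Taking $J=J_l$ and $a=l\varepsilon$, and summing over $l$, we obtain

$$
\sum_l\mathbb P[J_l]^2\le4\,\mathbb E[|\Delta|+\varepsilon]\le8\varepsilon .
$$

This ends the proof. □

**Corollary 3.4.** *Assume that $\sum_m\varepsilon_m<\infty$. Let $\varphi$ be bounded and Borel, and let $k\ge1$. At almost every $\theta$, $\varphi(\xi_k(\theta,q_k^m(Z_k)))\to\varphi(\xi_k(\theta,Z_k))$ in $L^1$.*

*Proof.* Put $x^i=\log F_k^i-k(\sigma^i)^2/2$. The map $(F_k,\sigma)\mapsto(x,\sigma)$ is a diffeomorphism. Set $f(y)=\varphi(e^{y^1},\dots,e^{y^d})$, $U=x+\sigma Z_k$ and $U_m=x+\sigma q_k^m(Z_k)$.

Choose uniformly bounded continuous functions $f_j$ such that $\psi_j=|f-f_j|\mathbf 1_{[-j,j]^d}$ has integral at most $1/j$. Summing (7) over $m$ shows that, for almost every $(x,\sigma)$, we have $\mathbb E\psi_j(U_m)\to\mathbb E\psi_j(U)$ for all $j$. At such a point,

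$$
\limsup_m\mathbb E|f(U_m)-f(U)|\le2\,\mathbb E\psi_j(U)+C\,\mathbb P[U\notin(-j,j)^d].
$$

The right side tends to zero as $j\to\infty$, because $U$ has a bounded density. □

Call a Lipschitz cost $c$ *regular* if, on $(0,\infty)^d$, its derivative agrees almost everywhere with a function that is continuous almost everywhere. By Lebesgue's criterion, this means that $Dc$ is locally Riemann integrable after a change on a null set. Piecewise affine costs, such as those tested in [5], are regular.

**Theorem 3.5.** *A sequence of trees is consistent for a contract in each of the following cases:*

*(i) $\sum_m\varepsilon_m<\infty$;*

*(ii) the costs $c_1,\dots,c_{K-1}$ are regular.*

*Proof.* By Proposition 3.2, it suffices to check (6) almost everywhere. In case (i), apply Corollary 3.4 to the entries of $Dc_k$.

In case (ii), let $D_k$ be an almost everywhere continuous version of $Dc_k$. The trees have countably many nodes in all. Hence, for almost every $\theta$, the prices at these nodes avoid the null set $\{D_k\ne Dc_k\}$. Since $\xi_k(\theta,Z_k)$ has a density, the continuous mapping theorem gives (6). □

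## 4 Divergence of sensitivity estimates

We now show that neither condition in Theorem 3.5 can be weakened. We write $|H|$ for the Lebesgue measure of $H$, $\mathbb T$ for $\mathbb R/\mathbb Z$, and $\|y\|$ for the distance from a real number $y$ to $\mathbb Z$. We first recall two classical facts.

**Theorem 4.1 (Kronecker, Weyl).** *(i) Let $y\in\mathbb R^r$ and $w\in\mathbb T^r$ be such that $l\cdot y=0$ implies $l\cdot w=0$, for all $l\in\mathbb Z^r$. Then $ty \bmod 1$ enters every neighbourhood of $w$ for arbitrarily large real $t$.*

*(ii) Let $y^{(j)}\in\mathbb R^r$ satisfy $|l\cdot y^{(j)}|\to\infty$ for every nonzero $l\in\mathbb Z^r$. If $s$ is uniform on a fixed interval, the law of $sy^{(j)}\bmod 1$ converges weakly to the Haar measure of $\mathbb T^r$.*

### 4.1 A contract with one decision

Consider the right to buy $u_1\in[0,1]$ at date $1$, at the unit cost $g(\xi_1^1)-1$. All other volumes are zero. We require that

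$$
g\text{ is everywhere differentiable},\qquad|g|\le\kappa<1,\qquad|g'|\le1. \tag{9}
$$

The only optimal policy is $u_1=1$, both in (1) and on every tree.

In sections 4.1–4.3, $F$ and $\sigma$ stand for $F_1^1$ and $\sigma^1$, the only parameters that matter. Let $Y$ and $Y_m$ be the first coordinates of $Z_1$ and $q_1^m(Z_1)$. Put $S=e^{\sigma Y-\sigma^2/2}$ and $S_m=e^{\sigma Y_m-\sigma^2/2}$.

The value $\mathbb Eg(FS)-1$ is a Gaussian convolution of a bounded function, hence real analytic. The tree value $\mathbb Eg(FS_m)-1$ is everywhere differentiable and converges to it. Their derivatives in $F$ are

$$
\delta=\mathbb E[g'(FS)S],\qquad\hat\delta_m=\mathbb E[g'(FS_m)S_m],
$$

and $\hat\delta_m$ is the corresponding component of the estimate (5).

Let $\nu$ be a Borel measure on $(0,\infty)$; counting measures are allowed. We say that the trees *oscillate at $\nu$-almost every volatility* if, for each $\kappa\in(0,1)$, there is a function $g$ satisfying (9) such that, for $\nu$-almost every $\sigma$ and **every** $F>0$,

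$$
\limsup_m\hat\delta_m=\delta+\omega,\qquad\liminf_m\hat\delta_m=\delta-\omega,
$$
$$
\text{where}\quad\omega=\omega(F,\sigma)>0\quad\text{and}\quad|\delta|\le1-\omega\le\frac\kappa{F\sigma}. \tag{10}
$$

For small $\kappa$, the true sensitivity is thus close to $0$, while its estimate swings between values close to $-1$ and $1$.

We say that the trees are *$\nu$-trapped* if the following holds for all $R\ge1$, $\eta\in(0,1)$ and $m_0$. There are a compact set $H\subset\mathbb R$ with $|H|\le\eta$ and a Borel set $B$ with $\nu(B)\le\eta$ such that, for every $x\in[-R,R]$ and $\sigma\in[1/R,R]\setminus B$, some $m\ge m_0$ satisfies

$$
\mathbb P\big[|Y_m|\le R,\ x+\sigma Y_m\notin H\big]\le\eta. \tag{11}
$$

The next proposition builds a cost from these sets. It follows the pattern of Volterra's bounded derivative that is not Riemann integrable.

**Proposition 4.2.** *A $\nu$-trapped sequence of trees oscillates at $\nu$-almost every volatility.*

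*Proof. Construction.* We define by induction disjoint sets $O_j$, each a finite union of bounded open intervals, and smooth functions $g_j$ with compact support in $O_j$. Let $O_{<j}=O_1\cup\dots\cup O_{j-1}$, and let $O_{<j}^r$ be its open $r$-neighbourhood. Choose successively:

- $r_j>0$ such that $|O_{<j}^{2r_j}\setminus O_{<j}|\le1/j$;
- $m_j\ge j$ such that $\mathbb P[|e^{x+\sigma Y_m}-e^{x+\sigma Y}|>r_j]\le1/j$ whenever $m\ge m_j$, $|x|\le j$ and $1/j\le\sigma\le j$;
- $\lambda_j>0$ such that $15j\lambda_j<\min(r_j,\kappa2^{-j})$.

Apply the trapping property with $R=j$, $\eta=\lambda_je^{-2j^2}$ and $m_0=m_j$, and call the resulting sets $H_j$ and $B_j$. We may assume that $H_j\subset[-2j^2,2j^2]$. The compact set

$$
H_j'=\exp(H_j)\setminus O_{<j}^{r_j}
$$

then has measure at most $\lambda_j$. Lemma A.1 provides $g_j$ and $O_j$ such that

$$
g_j'=1\text{ on }H_j',\qquad|g_j'|\le1,\qquad|g_j|\le\min\big(5\lambda_j,\ \operatorname{dist}(\cdot,\mathbb R\setminus O_j)/j\big),\qquad|O_j|\le15j\lambda_j .
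$$

Moreover $O_j$ lies within distance $15j\lambda_j<r_j$ of $H_j'$, so it does not meet $O_{<j}$. Set $g=\sum_j(-1)^jg_j$ and $O=\bigcup_jO_j$. Then $|g|\le\kappa$ and $|O|\le\kappa$.

*Differentiability.* The function $g$ is smooth on $O$. Let $y\notin O$, so that $g(y)=0$. For each $J$, the functions $g_1,\dots,g_J$ vanish near $y$. The other terms have disjoint supports and satisfy $|g_j(y')|\le|y'-y|/J$. Hence $g'(y)=0$, and (9) holds.

*Oscillation.* By the Borel–Cantelli lemma, $\nu$-almost every $\sigma$ lies in only finitely many $B_j$. Fix such a $\sigma$ and any $F>0$. Put $x=\log F-\sigma^2/2$, $A=\{FS\notin O\}$ and $\omega=\mathbb E[S\mathbf 1_A]$.

We have $\omega>0$ because $O$ has finite measure. The density of $FS$ at $y$ is at most $1/(\sigma y)$, so $1-\omega\le|O|/(F\sigma)$. Also $|\delta|\le1-\omega$, because $g'$ vanishes outside $O$. Since $g'$ is continuous on $O$ and $S_m\to S$ in $L^1$,

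$$
\hat\delta_m-\delta=\mathbb E[g'(FS_m)S\mathbf 1_A]+o(1). \tag{12}
$$

In particular $\limsup_m|\hat\delta_m-\delta|\le\omega$.

For large $j$, let $m=m(j)\ge m_j$ be given by (11). On $A$, the price $FS_m$ belongs to $H_j'$ unless one of the following events occurs:

- $|Y_m|>j$;
- $|Y_m|\le j$ and $x+\sigma Y_m\notin H_j$;
- $|FS_m-FS|>r_j$;
- $FS\in O_{<j}^{2r_j}\setminus O_{<j}$.

All four probabilities tend to zero as $j\to\infty$. As $g'=(-1)^j$ on $H_j'$, (12) gives $\hat\delta_{m(j)}-\delta=(-1)^j\omega+o(1)$. □

**Remark 4.3.** The estimate of the volatility sensitivity diverges as well. By the same argument, its error along $m(j)$ is $(-1)^jF\,\mathbb E[S(Y-\sigma)\mathbf 1_A]+o(1)$, which equals $(-1)^j\sigma F^2\partial_F\omega+o(1)$. The function $\omega$ is analytic in $F$, is smaller than $1$, and tends to $1$ as $F\to\infty$. Hence the zeros of $\partial_F\omega$ are isolated.

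### 4.2 Asymptotically optimal trees

**Theorem 4.4.** *Let $d\ge1$, let $(\Gamma^m)$ be any sequence of trees, and let $\tau_m>0$ satisfy $\tau_m\to0$ and $\sum_m\tau_m=\infty$. One can move the nodes of $\Gamma_1^m$ by at most $\tau_m$ so that the new trees oscillate at Lebesgue almost every volatility.*

*Proof.* We may assume that $\tau_m\le1$. Choose numbers $h_m\in[\tau_m/2,\tau_m]$ that are linearly independent over $\mathbb Q$. We divide the indices into consecutive finite blocks, numbered $j=2,3,\dots$, and obtain (11) with $R=j$ and $\eta=1/j$ from the indices of block $j$. This proves that the new trees are trapped for Lebesgue measure, and Proposition 4.2 then applies.

Put $\alpha=\eta/(36R^2)$ and $L=\lceil R^2/\alpha\rceil$. Since $\sum h_m=\infty$, we can form the block from consecutive finite groups $G_0,\dots,G_L$ of unused indices such that

$$
\prod_{m\in G_l}(1-2\alpha h_m/R)<\frac\eta{R(L+1)},\qquad l=0,\dots,L .
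$$

For $\lambda>0$, let $B$ be the set of those $\sigma\in[1/R,R]$ for which, for some $l$,

$$
\|\sigma h_m/\lambda\|>\alpha h_m/R\quad\text{for all }m\in G_l .
$$

By Theorem 4.1(ii), for $\sigma$ uniform on $[1/R,R]$, the variables $\sigma h_m/\lambda\bmod 1$ become independent and uniform as $\lambda\to0$. We can therefore fix $\lambda\le1$ such that $|B|\le\eta$ and $L\alpha\lambda/R\le1$.

Put $a_l=l\alpha\lambda/R$. For $m\in G_l$, round the first coordinate of every node of $\Gamma_1^m$ to the nearest point of $a_l+h_m\mathbb Z$. Set

$$
H=\{y:\ |y|\le2R^2,\ \|y/\lambda\|\le3\alpha\}.
$$

Then $|H|\le6\alpha\lambda(4R^2/\lambda+2)\le\eta$.

Let $|x|\le R$ and $\sigma\in[1/R,R]\setminus B$. The numbers $\sigma a_l/\lambda$ start at $0$, increase by steps of at most $\alpha$, and end at $1$ or beyond. So $\|(x+\sigma a_l)/\lambda\|\le\alpha$ for some $l$. Since $\sigma\notin B$, some $m\in G_l$ satisfies $\|\sigma h_m/\lambda\|\le\alpha h_m/R$.

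Every value $y\in[-R,R]$ of $Y_m$ has the form $a_l+ih_m$, where $i$ is an integer with $|i|\le2R/h_m$. Hence $\|(x+\sigma y)/\lambda\|\le\alpha+2\alpha$, and $x+\sigma y\in H$. The probability in (11) is zero. □

Together with Theorem 3.5, this gives the exact condition on the sizes.

**Corollary 4.5.** *Let $d\ge1$ and $N_m\to\infty$. Every asymptotically optimal sequence of trees of sizes $N_m$ is consistent for every contract if and only if*

$$
\sum_mN_m^{-1/d}<\infty .
$$

*If the series diverges, some asymptotically optimal sequence of these sizes oscillates at almost every volatility.*

*Proof.* If the series converges, so does $\sum\varepsilon_m$, and Theorem 3.5(i) applies.

Otherwise put $\tau_m=N_m^{-1/d}/\sum_{l\le m}N_l^{-1/d}$. Then $\tau_m=o(N_m^{-1/d})$, and $\sum\tau_m=\infty$ by the Abel–Dini theorem. Apply Theorem 4.4 to optimal trees of sizes $N_m$. The error increases by at most $\tau_m$, so the new trees are asymptotically optimal. □

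For instance, doubling the size at each step is always safe. Sizes $N_m\sim m^a$ are always safe exactly when $a>d$.

### 4.3 Optimal trees

In this section $d\ge2$ and $\rho$ is the identity. Applying a rotation $Q$ to all the nodes of an optimal tree gives another optimal tree. The first coordinate of its quantizer at date $1$ has the law of $e\cdot q_1(Z_1)$, where $q_1$ belongs to the original tree and $e$ is the first row of $Q$. Every unit vector $e$ arises in this way.

**Theorem 4.6.** *Let $d\ge2$ and $\rho=I$. There is a sequence of optimal trees, with nondecreasing sizes tending to infinity, that oscillates at every volatility. In particular, for some contract, the estimate (5) diverges at every $\theta$.*

*Proof.* For each $N\ge K$, fix an optimal tree of size $N$ and a dense open set $U_N\subset\mathbb R$ with $|U_N|\le1/N$.

Let $x\in\mathbb R$, $\sigma>0$, and let $\zeta\ne0$ be a node at date $1$. The map $e\mapsto x+\sigma e\cdot\zeta$ sends every open cap of the unit sphere onto an interval of positive length. The preimage of $U_N$ is therefore open and dense in the sphere. As there are finitely many nodes, some $e$ satisfies $x+\sigma e\cdot\zeta\in U_N$ for all nonzero $\zeta\in\Gamma_1$.

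The same $e$ works on a compact neighbourhood of $(x,\sigma)$. Finitely many such neighbourhoods cover $[-N,N]\times[1/N,N]$. The corresponding points $x+\sigma e\cdot\zeta$ form a compact set $H\subset U_N$.

List the finitely many rotated trees obtained for $N=K$, then those for $N=K+1$, and so on. With $R=N$ and $B=\emptyset$, the probability in (11) is at most $\mathbb P[q_1(Z_1)=0]$, which tends to zero as $N\to\infty$. The sequence is thus trapped for the counting measure, and Proposition 4.2 applies. □

In this example the sizes grow slowly. By Theorem 3.5, fast growth restores convergence almost everywhere. It does not restore convergence at a given volatility, and the orientations for which it fails are the typical ones.

The proof uses an independence property of the grids, which plays the role of Rudin's arithmetic hypothesis [14]. It also borrows the principle of syndrome decoding: a check sum can be brought to zero by changing a single coordinate.

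**Theorem 4.7.** *Let $d\ge2$ and $\rho=I$. Take any optimal trees with sizes $N_m\to\infty$, and apply independent uniform rotations to them. Almost surely, for every countable set $\Sigma\subset(0,\infty)$, the rotated trees oscillate at every volatility in $\Sigma$.*

*Proof. Independence of the grids.* The values of $Y_m$ are the numbers $e_m\cdot\zeta$, where $\zeta$ runs over the original grid $\Gamma_1^m$ and the $e_m$ are independent and uniform on the sphere. Consider a finite relation $\sum_me_m\cdot w_m=0$, where $w_m$ lies in the group generated by $\Gamma_1^m$ and not all $w_m$ vanish. It has probability zero, and there are countably many such relations. Hence, almost surely, the subgroups of $\mathbb R$ generated by the values of the different $Y_m$ form a direct sum. We fix such a realization.

It suffices to obtain (11) for one fixed $\sigma\in[1/R,R]$ and all $|x|\le R$. Indeed, finite unions of the resulting sets $H$ then show that the trees are $\nu$-trapped, where $\nu$ gives mass $2^{-i}$ to the $i$-th point of $\Sigma$. So we fix $\sigma$, $R$, $\eta$ and $m_0$. Let $D$ be the finite set of values of $\sigma Y_{m_0}$.

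*The check sum.* Choose an integer $p>8R^2/\eta$. The law of $\sigma Y_m\bmod 1$ converges weakly to a law without atoms. So there are $\alpha\in(0,1/2)$ and $m_1\ge m_0$ such that, for $m\ge m_1$, this law gives mass at most $\eta$ to every arc of length $2\alpha$. Let $J=[0,\alpha]\subset\mathbb T$.

Take a set $M$ of $pr$ indices $m\ge m_1$. Give them labels $a_m\in\mathbb Z/p\mathbb Z$, each label being used $r$ times. For $w\in\mathbb T^M$, put

$$
\Phi(w)=\sum_{m\in M}a_m\mathbf 1_J(w_m)\in\mathbb Z/p\mathbb Z .
$$

Under the Haar measure, the terms with label $1$ form a binomial variable modulo $p$, independent of the other terms. The law of $\Phi$ therefore tends to the uniform law as $r\to\infty$.

Given $\tau>0$, call $w$ *good* if

- every label is carried by some $m$ with $w_m\in J$, and
- every $w_m$ is at distance more than $\tau$ from the endpoints of $J$.

The remaining points, called *bad*, have Haar measure at most $p(1-\alpha)^r+4\tau pr$. Choose $r$, and then $\tau<\alpha/2$, such that

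$$
\operatorname{Haar}(\Phi=0)<\frac\eta{8R^2},\qquad\operatorname{Haar}(\text{bad})<\frac\eta{4R\,\#D}. \tag{13}
$$

*The frequencies.* By the direct sum property and Theorem 4.1(i), for each $m\in M$ there are arbitrarily large $t_m$ such that

$$
\begin{aligned}
\|t_my-y\|&<\tau&&\text{for all values }y\text{ of }\sigma Y_m,\\
\|t_my\|&<\tau&&\text{for all values }y\text{ of }\sigma Y_l,\ l\in M\setminus\{m\}.
\end{aligned} \tag{14}
$$

Write $ty=(t_my\bmod 1)_{m\in M}$. Choose the $t_m$ one after another, with the first one and all successive ratios very large. The two sets in (13) are finite unions of boxes. By Theorem 4.1(ii), we can thus arrange that

$$
H_0=\{|y|\le2R^2:\Phi(ty)=0\}\qquad\text{and}\qquad E=\{|x|\le R:\ tx\text{ is bad}\}
$$

have measures less than $\eta/2$ and $\eta/(2\,\#D)$ respectively. Both are finite unions of intervals. The closure $H$ of $H_0\cup(E+D)$ therefore satisfies $|H|\le\eta$.

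*Verification of (11).* If $x\in E$, take $m=m_0$.

Otherwise $tx$ is good, and we choose $m\in M$ with $a_m=\Phi(tx)$ and $t_mx\in J$. Let $y$ be a value of $\sigma Y_m$. By (14), passing from $tx$ to $t(x+y)$ changes none of the indicators of index $l\ne m$. Hence

$$
\Phi(t(x+y))=\Phi(tx)-a_m+a_m\mathbf 1_J(t_m(x+y))=a_m\mathbf 1_J(t_m(x+y)).
$$

By (14) again, this vanishes unless $y\bmod 1$ lies in a fixed arc of length $\alpha+2\tau\le2\alpha$. That event has probability at most $\eta$. Outside it, $|Y_m|\le R$ implies $x+\sigma Y_m\in H_0$. This proves (11), and Proposition 4.2 ends the proof. □

### 4.4 The condition on the costs

The last result is an almost everywhere counterpart of the characterization of Riemann integrability by equidistributed sequences [4].

**Theorem 4.8.** *Let $d\ge1$ and let $(c_k)$ be Lipschitz costs. Every asymptotically optimal sequence of trees is consistent for every contract with these costs if and only if $c_1,\dots,c_{K-1}$ are regular. If one of them is not, then for some such contract and sequence the estimate diverges at almost every $\theta$.*

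*Proof.* Sufficiency is Theorem 3.5(ii). Assume that $c_k$ is not regular for some $k\ge1$.

For an entry $\varphi=\partial c_k^l/\partial\xi^i$, let $\varphi^*(y)$ and $\varphi_*(y)$ be the limits of its essential supremum and infimum on balls shrinking to $y$. We have $\varphi_*\le\varphi\le\varphi^*$ almost everywhere, and $\varphi^*$ is continuous at each point where it equals $\varphi_*$. Hence, for some entry, $\varphi^*>\varphi_*$ on a subset of $(0,\infty)^d$ of positive measure.

Take the contract that imposes $u_k^l=1$ and sets all other volumes to zero. The estimate of $\partial v/\partial F_k^i$ on a tree $\Gamma$ is

$$
T_\Gamma\varphi(\theta)=\sum_{\zeta\in\Gamma_k}w_\zeta(\theta)\,\varphi(\xi_k(\theta,\zeta)),\qquad w_\zeta(\theta)=\mathbb P[q_k(Z_k)=\zeta]\,\frac{\xi_k^i(\theta,\zeta)}{F_k^i}.
$$

Let $T\varphi(\theta)$ be the corresponding expectation for $Z_k$, so that $T\varphi^*>T\varphi_*$ at every $\theta$. For large $j$, let $\Gamma^j$ be optimal of size $2^j$. By Corollary 3.4 and (4), $T_{\Gamma^j}\varphi^*\to T\varphi^*$ and $T_{\Gamma^j}\varphi_*\to T\varphi_*$ almost everywhere.

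Let $\Theta_j$ be the set of parameters whose coordinates lie in $[1/j,j]$. Move the nodes $\zeta$ of $\Gamma_k^j$ to independent points $\zeta'$, uniform in balls of radius $\tau_j\le4^{-j}$ around them. Voronoi weights depend continuously on the nodes. So we can take $\tau_j$ so small that the $w_\zeta$ change by at most $1/j$ in total, uniformly on $\Theta_j$.

For fixed $\theta\in\Theta_j$, each of the following events has positive probability:

- $\varphi(\xi_k(\theta,\zeta'))\ge\varphi^*(\xi_k(\theta,\zeta))-1/j$ for all $\zeta$;
- $\varphi(\xi_k(\theta,\zeta'))\le\varphi_*(\xi_k(\theta,\zeta))+1/j$ for all $\zeta$.

On the first, the estimate is at least $T_{\Gamma^j}\varphi^*(\theta)-C_\theta/j$. On the second, it is at most $T_{\Gamma^j}\varphi_*(\theta)+C_\theta/j$. By (4), $C_\theta$ does not depend on $j$.

Draw infinitely many independent perturbations. By Fubini's theorem, there is a realization in which both events occur for almost every $\theta\in\Theta_j$. Finitely many of its trees suffice outside a subset of $\Theta_j$ of measure $2^{-j}$. List these finite families one after another. The resulting sequence is asymptotically optimal, since $4^{-j}=o(2^{-j/d})$.

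By the Borel–Cantelli lemma, at almost every $\theta$ the upper limit of the estimates is at least $T\varphi^*(\theta)$, and their lower limit is at most $T\varphi_*(\theta)$. □

**Remark 4.9.** All the examples concern the estimate (5), which evaluates $Dc_k$ at the nodes. They do not affect the other estimate of [5], given by formulas (31)–(32) there and used in its numerical tests, which integrates $Dc_k$ against the continuous law.

**Remark 4.10.** One case is left open. Suppose that the trees are exactly optimal, that the sizes are strictly increasing with $\sum_mN_m^{-1/d}=\infty$, and that the costs are not regular. We do not know whether the estimates must then converge almost everywhere. By Corollary 4.5, a proof would have to use more than the asymptotic optimality of the trees.

## A Appendix – A small function with prescribed slope

**Lemma A.1.** *Let $H\subset\mathbb R$ be compact, let $\lambda>0$ satisfy $|H|\le\lambda$, and let $j\ge1$. There are a finite union $O$ of bounded open intervals and a smooth function $f$ with compact support in $O$ such that*

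$$
f'=1\text{ on }H,\qquad|f'|\le1,\qquad|f|\le\min\big(5\lambda,\ \operatorname{dist}(\cdot,\mathbb R\setminus O)/j\big).
$$

*Moreover $|O|\le15j\lambda$, and every point of $O$ is within distance $15j\lambda$ of $H$.*

*Proof.* If $H$ is empty, take $f=0$ and $O=\emptyset$. Otherwise cover $H$ by a finite union $U$ of bounded open intervals, each meeting $H$, with $|U|\le2\lambda$.

Let $w$ be the continuous function that vanishes to the left of $U$, has slope $1$ on $U$, and outside $U$ has slope $-1$ when positive and slope $0$ otherwise. Its total rise equals its total fall, so its support has measure $2|U|\le4\lambda$.

Let $f$ be the convolution of $w$ with a smooth probability density of small enough support. Then $|f'|\le1$ and $f'=1$ on $H$. The support of $f$ lies in finitely many disjoint compact intervals $I$, each meeting $H$, of total length at most $5\lambda$. On each of them $|f|\le|I|$, because $f$ vanishes at the endpoints.

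Let $O$ be the union of the open intervals with the same centres and lengths $(2j+1)|I|$. On $I$, the distance to $\mathbb R\setminus O$ is at least $j|I|$. The remaining claims follow from $5(2j+1)\le15j$. □
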